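\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{The Theory-to-Practice Gap under Complete Information:\\
a Sharp Conditioning Threshold\\ for Neural Network Approximation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

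\begin{document}
\maketitle

\begin{abstract}
The functions that deep ReLU networks with $n$ weights approximate uniformly with error $n^{-\alpha}$ cannot be recovered at this rate from point samples. We ask what remains of this theory-to-practice gap when the function is known completely and may be compressed by any nonlinear map, subject only to a bound on the condition number of the representation. The answer is a sharp threshold. At accuracy $\eps$, the critical condition number is $\eps^{-1/(2\alpha)}$, the square root of the network size. Above it, $\eps^{-1/\alpha}$ parameters suffice up to logarithms, and the gap disappears. For any smaller exponent, every deterministic or randomized method suffers from the curse of dimensionality once the networks have two hidden layers. If the depth is unbounded, no algebraic rate is possible below the threshold, even in dimension one.
\end{abstract}

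\section{Introduction}

Many functions arising in scientific computing can be approximated by neural networks with few weights. To turn such a statement into a numerical method, one has to overcome two separate obstacles:
\begin{enumerate}[label=\Alph*.]
\item \emph{Information.} The parameters must be determined from the available data.
\item \emph{Conditioning.} The parameters must depend stably on the function, and the approximant must depend stably on the parameters.
\end{enumerate}
Grohs and Voigtlaender \cite{GV} proved that obstacle~A can destroy the approximation rate. On the unit ball of a neural network approximation space, no algorithm based on point samples converges uniformly with an order above $1/d$, however fast the networks themselves converge. They contrast this with the metric entropy of the ball, which shows that its elements do have short descriptions.

This suggests that the gap is caused by a lack of information alone. Indeed, the hard instances in \cite{GV} are bumps hidden between the sampling points, and a method that knows $f$ can locate such a bump with a few stable functionals of the form $f\mapsto\max_{x\in A}|f(x)|$. We therefore ask:
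\begin{quote}
\emph{If the function is known completely, how ill-conditioned must a representation be in order to realize the neural network approximation rate?}
\end{quote}
We determine the exponent of the critical condition number. Below it, obstacle~B produces a theory-to-practice gap on its own.

\subsection{Description of Results}

Let $U=U^{\alpha,\infty}_{\bl,\bc}([0,1]^d)$ be the unit ball studied in \cite{GV}. Its elements are bounded by one and, for each $n$, lie within uniform distance $n^{-\alpha}$ of the ReLU networks with at most $n$ weights, at most $\bl(n)$ layers, and weights of size at most $\bc(n)$. We write $\bl^*=\sup_n\bl(n)$.

A \emph{method with $m$ parameters} consists of an arbitrary norm on $\R^m$, an encoder $E:U\to\R^m$, and a decoder $Q:\R^m\to C([0,1]^d)$. Its error is $\sup_{f\in U}\|f-Q(E(f))\|_\infty$, and its \emph{condition number} is $\Lip(E)\Lip(Q)$. This is the model behind the stable manifold widths of Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW}, except that we let the condition number grow with the accuracy.

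For $\kappa\ge0$, let $\beta^\dt_\kappa(U)$ be the supremum of all $\beta$ for which error $\eps$ is achievable with $\mathcal O(\eps^{-1/\beta})$ parameters and condition number $\mathcal O(\eps^{-\kappa})$. The corresponding order for randomized methods is $\beta^\MC_\kappa(U)$. Section~\ref{sec:setting} gives the formal definitions.

\subsubsection{Networks of unbounded depth}

If the depth may grow with the size, the optimal order jumps from zero to the full approximation rate.

\begin{theorem}[special case of Theorems~\ref{thm:upper} and~\ref{thm:hard}]\label{thm:main1}
Suppose that $\bc(n)\lesssim n^\theta$ and $\bl(n)\lesssim\ln^\nu(2n)$ for some $\theta,\nu\ge0$, and that $\bl^*=\infty$. Then for all $d\in\N$ and $\alpha>0$,
\[
\beta^\dt_\kappa(U)=\beta^\MC_\kappa(U)=
\begin{cases}
0&\text{if }0\le\kappa<\frac1{2\alpha},\\[2pt]
\alpha&\text{if }\kappa>\frac1{2\alpha}.
\end{cases}
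\]
\end{theorem}

Put $n=\eps^{-1/\alpha}$, the network size that guarantees accuracy $\eps$. With condition number $n^{0.51}$, one can represent $U$ by $n^{1+o(1)}$ numbers. With condition number $n^{0.49}$, no polynomial in $n$ is enough.

\subsubsection{Networks of bounded depth}

At a fixed depth, the same threshold decides whether there is a curse of dimensionality.

\begin{theorem}[special case of Lemma~\ref{lem:grid} and Theorems~\ref{thm:upper} and~\ref{thm:hard}]\label{thm:main2}
Suppose that $\bc(n)\asymp n^\theta$ for some $\theta\geq0$ and that $3\le\bl^*<\infty$. Put
\[
\gamma=\theta\bl^*+\lfloor\bl^*/2\rfloor
\qquad\text{and}\qquad
\mu=\min\Big\{\Big\lfloor\frac{\bl^*-1}2\Big\rfloor,\ \frac{\alpha+\gamma}2\Big\}>\frac12 .
\]
Let $\beta_\kappa$ be either $\beta^\dt_\kappa(U)$ or $\beta^\MC_\kappa(U)$.
\begin{enumerate}[label=\alph*)]
\item If $0\le\kappa<\frac1{2\alpha}$, then
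\[
(1-2\alpha\kappa)\,\frac{\mu}{\alpha}\,d-4\kappa\ \le\ \frac1{\beta_\kappa}\ \le\ \frac{\alpha+\gamma}{\alpha}\,d .
\]
In particular, $\beta_\kappa\asymp1/d$ as $d\to\infty$.
\item If $\kappa>\frac1{2\alpha}$, then $\beta_\kappa\ge\alpha$ in every dimension, with equality whenever $\alpha+\gamma\ge2$.
\end{enumerate}
\end{theorem}

The optimal order for point samples is $\frac1d\frac\alpha{\alpha+\gamma}$ by \cite[Theorem~1.1]{GV}. If $\theta<\frac12$ and the depth is sufficiently large, then $\mu=(\alpha+\gamma)/2$. In that case, \emph{at bounded condition number, complete information improves on the sampling order by a factor of at most two.}

\subsubsection{General Comments}

\begin{itemize}
\item The hardness proof needs $Q$ to be Lipschitz only on $E(U)$. It therefore applies when $E$ is a training procedure for a fixed architecture and $Q$ is the realization map. Neither another architecture nor another norm on the weights can lower the threshold.
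\item The hard instances are linear combinations of fixed sawtooth features, clipped to $[0,1]$. Without clipping they would lie in a low-dimensional linear space and admit a method with condition number one. Thus two ReLU neurons cause the whole effect.
\item The methods that attain the order $\alpha$ evaluate $f$ on a very fine grid, in agreement with \cite{GV}. We make no claim about their running time.
\item We leave open the endpoint $\kappa=\frac1{2\alpha}$, the exact order in Theorem~\ref{thm:main2}\,a), and hardness for $\bl^*=2$.
\end{itemize}

\subsection{Related work}

\subsubsection{Hardness Results on Neural Network Approximation Spaces}

The spaces originate in \cite{GKNV}, and weight bounds were added in \cite{GV}. The sampling results of \cite{GV} were later extended to networks of a fixed architecture \cite{BGV}, to the squared ReLU \cite{AG}, and to $L^p$ errors and neural operators \cite{GLT}. All of these restrict the information to point values. It is also known that the realization map of a fixed architecture is not inverse stable \cite{PRV}. That result concerns one parametrization, whereas ours concern all of them.

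\subsubsection{Stable Nonlinear Approximation}

In Hilbert spaces, stable manifold widths with condition number $4$ decay as fast as entropy numbers \cite[(1.10)]{CDPW}. Hence there is no threshold if errors and Lipschitz constants are measured in $L^2$. The bounds of \cite{CDPW} for other Banach spaces lose a power of the number of parameters, and the optimal comparison is left open there; see also \cite[Section~5]{DHP}. Proposition~\ref{prop:entropy} shows that in $\ell^\infty_N$ only logarithms are lost, provided that the condition number may be the square root of the entropy. Theorem~\ref{thm:main1} shows that no smaller power of the entropy suffices.

\subsubsection{Metric Embeddings}

Some $M$-point metric spaces need dimension $M^{c/D}$ to embed into a normed space with distortion $D$ \cite{Mat,Nao}. In our setting, such bounds do not reach distortions that are polynomial in the network size. Further obstructions are known for linear maps \cite{LMN} and for embeddings into $\ell^p_m$ \cite{NR2}. We have to treat nonlinear maps, arbitrary norms and polynomial distortion together. Our tool for this, Proposition~\ref{prop:ineq}, appears to be new. It is in the spirit of the Fourier and smoothing arguments of \cite{KN,MN}, and it passes to a Euclidean norm by John's theorem, as in \cite{LMN}.

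The closest positive result is due to Naor and Ren \cite{NR1}. They embed every $M$-point subset of $L^p$, $p>2$, into a Hilbert space with distortion $\mathcal O(p^3\sqrt{\ln M}\ln\ln M)$. With $p\asymp\ln N$, this already exhibits the exponent $\frac12$ for finite subsets of $\ell^\infty_N$. However, a map with distortion $D$ can amplify the error of a net by the factor $D$, and passing to a net at scale $\eps/D$ loses part of the order $\alpha$. Our construction avoids this loss.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\|v\|_0$ for the number of nonzero entries of $v$. The space $\ell^\infty_N$ is $\R^N$ with the maximum norm. The ReLU $\varrho(t)=\max\{0,t\}$ acts on vectors entrywise, and $\clip(t)=\varrho(t)-\varrho(t-1)\in[0,1]$. The least number of closed $\delta$-balls with centers in $V$ that cover $V$ is $\Cov(V,\delta)$.

\subsection{Structure of the paper}

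Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:rich} places the hard instances inside $U$. The error bounds are proved in Section~\ref{sec:upper} and the hardness results in Section~\ref{sec:hard}. Two probabilistic lemmas are postponed to Appendix~\ref{sec:app}.

\section{The notion of conditioning on neural network approximation spaces}\label{sec:setting}

\subsection{Neural network approximation spaces}

A network with $L$ layers computes $T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_1$, where $T_lx=A_lx+b_l$. Its weights are the entries of the matrices $A_l$ and of the biases $b_l$. Fix $d\in\N$, $\alpha>0$, and non-decreasing functions $\bl:\N\to\N_{\ge2}\cup\{\infty\}$ and $\bc:\N\to\N\cup\{\infty\}$. Let $\Sigma_n$ consist of the functions $[0,1]^d\to\R$ computed with at most $\bl(n)$ layers and at most $n$ nonzero weights, each of modulus at most $\bc(n)$. By \cite[Lemma~2.1]{GV}, the unit ball of the approximation space is the closed set
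\[
U=\Big\{f\in C([0,1]^d):\ \|f\|_\infty\le1\ \text{ and }\ \inf_{g\in\Sigma_n}\|f-g\|_\infty\le n^{-\alpha}\ \text{ for all }n\in\N\Big\}.
\]
As in \cite{GV}, let $\gamma^\flat$ be the supremum of all $\gamma$ for which $n^\gamma\lesssim\bc(n)^Ln^{\lfloor L/2\rfloor}$ holds with some finite $L\le\bl^*$. We set
\begin{equation}\label{eq:mu}
\mu=\min\big\{\lfloor(\bl^*-1)/2\rfloor,\ (\alpha+\gamma^\flat)/2\big\}.
\end{equation}
If $\bl^*=\infty$, then $\gamma^\flat=\mu=\infty$. In Theorem~\ref{thm:main2} we have $\gamma^\flat=\gamma$. The error bounds will assume that
\begin{equation}\label{eq:growth}
\bc(n)\lesssim n^\theta\quad\text{and}\quad\bl(n)\lesssim\ln^\nu(2n)\qquad\text{for some }\theta,\nu\ge0 .
\end{equation}
We use three facts from \cite{GV}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $\bl(n)$ and $\bc(n)$ are finite, every $g\in\Sigma_n$ is Lipschitz for the maximum norm on $[0,1]^d$, with constant $d\,\bc(n)^{\bl(n)}n^{\lfloor\bl(n)/2\rfloor}$ \cite[Lemma~4.1]{GV}.
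\item\label{F2} Under \eqref{eq:growth}, $\ln\Cov(U,\delta)\lesssim\delta^{-1/\alpha}\ln^{\nu+1}(2/\delta)$ for $0<\delta\le1$ \cite[Lemma~6.2]{GV}.
\item\label{F3} For each $\alpha'>\max\{\alpha,2-\gamma^\flat\}$ there is $c_0>0$ such that, for all $k\in\N$, the set $U$ contains $4^k$ functions with mutual distances equal to $2c_0k^{-\alpha'}$. These are signed sums of $2k$ hat functions; take $\sigma=2$ and $\theta=\lambda=1$ in \cite[Lemma~3.2]{GV}.
\end{enumerate}

\subsection{Methods with a prescribed condition number}

Let $X$ be $C([0,1]^d)$ or $\ell^\infty_N$, let $V\subset X$, and let $D\ge1$. A \textbf{deterministic $(m,D)$-method} for $V$ consists of a norm on $\R^m$, a $1$-Lipschitz map $E:V\to\R^m$, and a $D$-Lipschitz map $Q:\R^m\to X$. Since the norm can be rescaled, only the product of the two Lipschitz constants matters. The error of the method is $\sup_{f\in V}\|f-Q(E(f))\|_\infty$.

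A \textbf{Monte Carlo $(m,D)$-method} is a family of deterministic $(m,D)$-methods, indexed by the points $\omega$ of a probability space, such that $e_\omega(f)=\|f-Q_\omega(E_\omega(f))\|_\infty$ is measurable in $\omega$ for each $f$. The norm may depend on $\omega$. The error is $\sup_{f\in V}\EE_\omega\,e_\omega(f)$.

For $\bullet\in\{\dt,\MC\}$, let $m^\bullet(V,\eps,D)$ be the least $m$ for which an $(m,D)$-method of that type has error at most $\eps$. This quantity increases with $V$, and $m^\bullet(hV,h\eps,D)=m^\bullet(V,\eps,D)$ for $h>0$. The \textbf{optimal order at conditioning exponent $\kappa$} is
\[
\beta^\bullet_\kappa(U)=\sup\big\{\beta>0:\ \exists\,C\ge1\ \ \forall\,\eps\in(0,1):\ \ m^\bullet(U,\eps,C\eps^{-\kappa})\le C\eps^{-1/\beta}\big\},
\]
where $\sup\varnothing=0$. Clearly $\beta^\dt_\kappa(U)\le\beta^\MC_\kappa(U)$.

\section{Richness of the unit ball: clipped linear families}\label{sec:rich}

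Let $S(t)=\operatorname{dist}(t,2\Z)\in[0,1]$ be the sawtooth function. Given $P,B\in\N$ and parameters $(\zeta_j,\zeta_j')\in[0,2]^d\times[0,2]$ for $1\le j\le P$, define $u:[0,1]^d\to\R^P$ by
\begin{equation}\label{eq:u}
u(x)_j=\sqrt{3/P}\,\big(2S(B\langle\zeta_j,x\rangle+\zeta'_j)-1\big).
\end{equation}
Put $\mathcal C=[-\sqrt P,\sqrt P]^P$ and $\mathcal T=\frac12\Z\cap[-2P,2P]$. Note that $|u(x)|\le\sqrt3$ and that $|\langle a,u(x)\rangle|\le2P$ for $a\in\mathcal C$. Our hard instances form the family
\begin{equation}\label{eq:family}
\mathcal F=\{f_{a,t}:a\in\mathcal C,\ t\in\mathcal T\},\qquad f_{a,t}(x)=\clip\big(\langle a,u(x)\rangle-t\big).
\end{equation}
To implement them, we compose sawtooth functions as in \cite{Tel} and amplify the output by copying neurons as in \cite[Section~3]{GV}.

\begin{lemma}\label{lem:implement}
Let $L\in\N_{\ge3}$ and $K=\lfloor(L-1)/2\rfloor$. There is $C=C(d,L)$ with the following property. If $n\ge CPB^{1/K}$ and $L\le\bl(n)$, and if $R$ is a real number with $0<R\le\bc(n)$, then
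\[
h\mathcal F\subset\Sigma_n\qquad\text{whenever}\qquad0<h\le\frac{R^L\,n^{\lfloor L/2\rfloor}}{C\,P^KB^2}.
\]
\end{lemma}

\begin{proof}
\step{Step 1 (A network with weights bounded by one):}
Let $b=\lceil((2d+2)B)^{1/K}\rceil$ and $\delta=\frac1{2b}$. The affine function $s_{j,0}(x)=b^{-K}(B\langle\zeta_j,x\rangle+\zeta_j')$ has coefficients in $[0,1]$ and maps $[0,1]^d$ into $[0,1]$. Define $s_{j,k}=S(b\,s_{j,k-1})$ for $1\le k\le K$. Since $S$ is even and $2$-periodic, $S(bS(t))=S(bt)$. Hence $s_{j,K}(x)=S(B\langle\zeta_j,x\rangle+\zeta'_j)$. With $e_0=\frac12$ and $e_i=(-1)^i$ for $i\ge1$, we have
\begin{equation}\label{eq:saw}
\delta\,s_{j,k}=\sum_{i=0}^{b-1}e_i\,\varrho\big(s_{j,k-1}-\tfrac ib\big).
\end{equation}
We use the following hidden layers.
\begin{itemize}
\item For $1\le k\le K$, layer $2k-1$ holds, for each $j$, the constant $\delta^{k-1}$ and the $b$ values $\delta^{k-1}\varrho(s_{j,k-1}-\frac ib)$.
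\item For $1\le k<K$, layer $2k$ holds, for each $j$, the constant $\delta^k$ and the value $\delta^ks_{j,k}$.
\item Layer $2K$ holds the two values $\frac14\delta^K\varrho(\langle a,u(x)\rangle-t-\iota)$ with $\iota\in\{0,1\}$.
\end{itemize}
Each layer can be computed from the preceding one with weights in $[-1,1]$. For the layers before $2K$, this follows from \eqref{eq:saw}. For layer $2K$, combine \eqref{eq:saw} with
\[
\langle a,u(x)\rangle-t-\iota=\sum_{j=1}^P\Big(\frac{2\sqrt3\,a_j}{\sqrt P}\,s_{j,K}(x)-\frac{\sqrt3\,a_j}{\sqrt P}-\frac{t+\iota}P\Big).
\]
Because of the constant neurons, only the first layer needs biases. The output layer $2K+1$ subtracts the last two values and returns $\frac14\delta^Kf_{a,t}$. The number of nonzero weights is at most $W=(d+3+5K)Pb$.

\step{Step 2 (Amplification):}
Take $C$ so large that $n\ge2W$. Replace each neuron in the layers $1,3,\dots,2K-1$ by $r=\lfloor n/(2W)\rfloor$ copies with the same incoming and outgoing weights. No two of these layers are adjacent, so the new network has at most $rW\le n/2$ weights. By positive homogeneity, the output is multiplied by $r^K$.

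If $L=2K+2$, replace the output neuron, whose value is nonnegative, by $q=\lfloor n/6\rfloor$ hidden copies, and let the new output be their sum. This adds at most $3q\le n/2$ weights and multiplies the output by $q$.

Finally, multiply all weights by $R$, which multiplies the output by $R^L$. Since $r\gtrsim n/(Pb)$, $q\gtrsim n$ and $b^K\asymp B$, the result is $h_0f_{a,t}$ with $h_0\gtrsim R^Ln^{\lfloor L/2\rfloor}P^{-K}B^{-2}$. Smaller multiples are obtained by shrinking the last layer.
\end{proof}

\begin{lemma}\label{lem:rich}
Let $\bl^*\ge3$, $0<\sigma<1$ and $0<\mu_0<\mu$. Put $P=\lceil n^\sigma\rceil$ and $B=\lceil n^{(1-\sigma)\mu_0}\rceil$. For all sufficiently large $n$ and every choice of the $(\zeta_j,\zeta_j')$, we have $n^{-\alpha}\mathcal F\subset U$.
\end{lemma}

\begin{proof}
If $\bl^*<\infty$, take $L=\bl^*$. Otherwise, take $L$ so large that $\lfloor(L-1)/2\rfloor>2\mu_0$. Put $K=\lfloor(L-1)/2\rfloor$ and $\gamma_0=\max\{K,2\mu_0-\alpha\}$. In both cases, \eqref{eq:mu} and $\bc\ge1$ give
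\[
\mu_0<K\qquad\text{and}\qquad n^{\gamma_0}\lesssim\bc(n)^Ln^{\lfloor L/2\rfloor}.
\]
The first inequality implies $PB^{1/K}=o(n)$. Moreover,
\[
\gamma_0-\sigma K-2(1-\sigma)\mu_0\ \ge\ \gamma_0-\sigma\gamma_0-(1-\sigma)(\alpha+\gamma_0)\ =\ -(1-\sigma)\alpha\ >\ -\alpha .
\]
Lemma~\ref{lem:implement} therefore gives $n^{-\alpha}\mathcal F\subset\Sigma_n$ for large $n$. An element of $n^{-\alpha}\mathcal F$ thus belongs to $\Sigma_k$ for $k\ge n$. For $k<n$, it is within $n^{-\alpha}\le k^{-\alpha}$ of $0\in\Sigma_k$.
\end{proof}

\section{Error bounds above the threshold}\label{sec:upper}

We first pass from functions to vectors.

\begin{lemma}\label{lem:grid}
Assume \eqref{eq:growth} and let $0<\eps<1$. There is a uniform grid with $N$ points, $\ln N\lesssim\ln^{\nu+1}(2/\eps)$, on which piecewise multilinear interpolation has error at most $5\eps$ on $U$. Sampling and interpolation form an $(N,1)$-method. In the setting of Theorem~\ref{thm:main2} one can take $N\lesssim\eps^{-d(\alpha+\gamma)/\alpha}$, so that $\beta^\dt_\kappa(U)\ge\frac1d\frac\alpha{\alpha+\gamma}$ for all $\kappa\ge0$.
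\end{lemma}

\begin{proof}
Let $n=\lceil\eps^{-1/\alpha}\rceil$, let $L_n$ be the constant in \ref{F1}, and use the mesh width $1/\lceil L_n/\eps\rceil$. Interpolation then has error at most $\eps$ on $\Sigma_n$. Each $f\in U$ is within $2\eps$ of an element of $\Sigma_n$. Sampling and interpolation are linear maps of norm one for the maximum norms, so the error on $U$ is at most $2\eps+\eps+2\eps$. The bounds on $N$ follow from the formula for $L_n$.
\end{proof}

The main step is an encoder that works at a single scale. To each vector we attach a probability distribution on a net, obtained by regularized entropy maximization as in \cite{DPS}. The expectation that such a distribution has sensitivity of order $\sqrt{\text{entropy}}$ comes from private multiplicative weights \cite{HR}. We perturb the tolerances of the problem by exponential random shifts, a device familiar from graph decompositions \cite{MPX}. Here the shifts make the dual solution sparse for all inputs at once. The resulting set of distributions is then small enough for the Hilbert space argument of \cite{CDPW}.

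\begin{lemma}\label{lem:scale}
Let $\varnothing\ne V\subset[-1,1]^N\subset\ell^\infty_N$, $0<\eps\le1$ and $H\ge1$. Suppose that
\begin{equation}\label{eq:hyp}
\Lambda\ge8\ln(4000NH/\eps)\qquad\text{and}\qquad\Cov(V,\eps/\Lambda)\le e^H .
\end{equation}
Then there is a map $E_\eps$ from $V$ into Euclidean $\R^m$, with $m\le CH\Lambda^4$ and $\Lip(E_\eps)\le C\sqrt{H\Lambda^3}/\eps$, such that
\[
|E_\eps(f)-E_\eps(f')|\ge\tfrac1{16}\qquad\text{for all }f,f'\in V\text{ with }\|f-f'\|_\infty\ge2\eps .
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
\step{Step 1 (Bounded features):}
Let $\phi(f)\in[0,1]^{N'}$ list the numbers
\[
\clip(f_z/\eps-k)\quad\text{and}\quad1-\clip(f_z/\eps-k),\qquad1\le z\le N,\quad k\in\Z,\ |k|\le1/\eps,
\]
each repeated $\lceil128H\rceil$ times. Then $N'\le1000NH/\eps$. Thus $\eta=1/\Lambda$ satisfies $\eta\le1/(8\ln(4N'))$ and $\eta\le\frac1{16}$.

The map $\phi$ is $\eps^{-1}$-Lipschitz for the maximum norms. If $f_z-f'_z\ge2\eps$, the features with $k=\lceil f_z'/\eps\rceil$ show that $\|\phi(f)-\phi(f')\|_\infty=1$. By \eqref{eq:hyp}, there is an $\eta$-net $\mathcal G\subset\phi(V)$ of $\phi(V)$ with $|\mathcal G|\le e^H$.

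\step{Step 2 (Tolerances):}
We use Maurey's empirical method. Write a point of the convex hull of $\mathcal G$ as the mean of a distribution on $\mathcal G$, and draw $q=\lceil\Lambda^3\rceil$ independent samples. Since $2N'e^{-2q\eta^2}<1$, Hoeffding's inequality shows that their average is within $\eta$ of that point with positive probability.

Hence there is a set $\mathcal R\subset\R^{N'}$ with $|\mathcal R|\le e^{(q+1)H}$ such that each $r\in\phi(V)-\operatorname{conv}\mathcal G$ is within $2\eta$ of $\mathcal R$. Lemma~\ref{lem:thresholds} provides $t\in[\frac18,\frac14]^{N'}$ with
\begin{equation}\label{eq:count}
\|\varrho(r-t)\|_0\le1000\big(\Lambda\|\varrho(r-t)\|_1+2H\Lambda^3\big)\qquad\forall\,r\in\phi(V)-\operatorname{conv}\mathcal G .
\end{equation}

\step{Step 3 (A sparse dual solution):}
For $\lambda\in\R^{N'}$, define
\[
\mathcal Z(\lambda)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}e^{\langle\lambda,g\rangle},\qquad
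p_\lambda(g)=\frac{e^{\langle\lambda,g\rangle}}{|\mathcal G|\,\mathcal Z(\lambda)},\qquad
\bar g(\lambda)=\sum_{g\in\mathcal G}p_\lambda(g)\,g .
\]
The function $\ln\mathcal Z$ is convex with gradient $\bar g$. For $x\in\phi(V)$, let $\lambda=\lambda(x)$ maximize the strongly concave function
\[
J(\lambda)=\langle\lambda,x-t\rangle-\ln\mathcal Z(\lambda)-\tfrac12|\lambda|^2
\]
over $[0,\infty)^{N'}$. The optimality conditions read
\begin{equation}\label{eq:fixed}
\lambda=\varrho\big(x-\bar g(\lambda)-t\big).
\end{equation}
In particular, $\lambda\in[0,1]^{N'}$. Choose $g\in\mathcal G$ with $\|x-g\|_\infty\le\frac1{16}$. Since $\ln\mathcal Z(\lambda)\ge\langle\lambda,g\rangle-H$, we get
\[
0=J(0)\le J(\lambda)\le\langle\lambda,x-g-t\rangle+H\le H-\tfrac1{16}\|\lambda\|_1 .
\]
Thus $\|\lambda\|_1\le16H$. Inserting this into \eqref{eq:count} with $r=x-\bar g(\lambda)$ gives
\begin{equation}\label{eq:sparse}
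\|\lambda(x)\|_0\le s:=\lceil3000H\Lambda^3\rceil .
\end{equation}

Suppose that an entry of $x-\bar g(\lambda)$ exceeds $\frac38$. Then so do all its copies, and \eqref{eq:fixed} yields $\|\lambda\|_1>128H\cdot\frac18=16H$, a contradiction. The entries of $x-\bar g(\lambda)$ occur in pairs of opposite sign, so
\begin{equation}\label{eq:accurate}
\|x-\bar g(\lambda(x))\|_\infty\le\tfrac38 .
\end{equation}

\step{Step 4 (Euclidean geometry):}
Regard $\sqrt{p_\lambda}$ as a unit vector in $\R^{\mathcal G}$. The Cauchy--Schwarz inequality, applied to $\int_b^ay^{-1/2}\,dy$, gives $4(\sqrt a-\sqrt b)^2\le(a-b)(\ln a-\ln b)$ for $a,b>0$. Summing over $\mathcal G$, we obtain for arbitrary $\lambda,\lambda'$ that
\begin{equation}\label{eq:hellinger}
4\big|\sqrt{p_\lambda}-\sqrt{p_{\lambda'}}\big|^2\le\langle\lambda-\lambda',\bar g(\lambda)-\bar g(\lambda')\rangle\le\|\lambda-\lambda'\|_1 .
\end{equation}
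Define $\Psi(x)=\sqrt{p_{\lambda(x)}}$, and let $\lambda=\lambda(x)$ and $\lambda'=\lambda(x')$. The inequality $(\varrho(a)-\varrho(b))^2\le(\varrho(a)-\varrho(b))(a-b)$ and \eqref{eq:fixed} imply
\[
\langle\lambda-\lambda',\bar g(\lambda)-\bar g(\lambda')\rangle\le\langle\lambda-\lambda',x-x'\rangle-|\lambda-\lambda'|^2\le\frac14\sum_{i:\,\lambda_i\ne\lambda_i'}(x_i-x_i')^2 .
\]
By \eqref{eq:sparse}, the sum has at most $2s$ terms. Hence $\Lip(\Psi)\le\sqrt s$. If $\|x-x'\|_\infty=1$, then \eqref{eq:accurate} and Cauchy--Schwarz give
\begin{equation}\label{eq:separate}
\tfrac14\le\|\bar g(\lambda)-\bar g(\lambda')\|_\infty\le\tfrac12\|p_\lambda-p_{\lambda'}\|_1\le|\Psi(x)-\Psi(x')| .
\end{equation}

\step{Step 5 (Reducing the dimension):}
Round the entries of $\lambda(x)$ down to multiples of $1/(1024s)$. By \eqref{eq:sparse} and \eqref{eq:hellinger}, this moves $\sqrt{p_{\lambda(x)}}$ by at most $\frac1{64}$. So the range of $\Psi$ lies within $\frac1{64}$ of a set $\mathcal P$ with $|\mathcal P|\le(1025sN')^s$.

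The Johnson--Lindenstrauss lemma \cite{JL} gives a map $\Pi:\mathcal P\to\R^m$, with $m\lesssim\ln(2|\mathcal P|)\lesssim H\Lambda^4$, that multiplies each distance by a factor in $[\frac12,1]$. By Kirszbraun's theorem, it has a $1$-Lipschitz extension to $\R^{\mathcal G}$. Put $E_\eps=\Pi\circ\Psi\circ\phi$. Then $\Lip(E_\eps)\le\sqrt s/\eps$. If $\|f-f'\|_\infty\ge2\eps$, then \eqref{eq:separate} yields
\[
|E_\eps(f)-E_\eps(f')|\ge\tfrac12\big(\tfrac14-\tfrac2{64}\big)-\tfrac2{64}\ge\tfrac1{16}.\qedhere
\]
\end{proof}

Combining the scales gives a comparison between entropy and stable approximation for arbitrary bounded subsets of $\ell^\infty_N$.

\begin{proposition}\label{prop:entropy}
Under the assumptions of Lemma~\ref{lem:scale}, there is an absolute constant $C$ with
\[
m^\dt\big(V,\ 2\eps,\ C\sqrt H\Lambda^2\big)\le CH\Lambda^5 .
\]
\end{proposition}

\begin{proof}
There are at most $\Lambda$ scales $\eps_i=2^i\eps\le1$ with $i\ge0$, and \eqref{eq:hyp} holds at each of them. Let $E=(\eps_iE_{\eps_i})_i$, with the Euclidean norm on the product. This map has $\mathcal O(H\Lambda^5)$ components and Lipschitz constant $\mathcal O(\sqrt H\Lambda^2)$.

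If $\|f-g\|_\infty\ge2\eps$, then $2\eps_i\le\|f-g\|_\infty<4\eps_i$ for one of these scales, and so $|E(f)-E(g)|\ge\eps_i/16$. Therefore
\begin{equation}\label{eq:colip}
\|f-g\|_\infty\le2\eps+64\,|E(f)-E(g)|\qquad\forall\,f,g\in V .
\end{equation}
Define $Q$ by McShane's formula $Q(y)_z=\inf_{g\in V}\big(g_z+64|y-E(g)|\big)$. It is $64$-Lipschitz into $\ell^\infty_N$. Taking $g=f$ gives $Q(E(f))_z\le f_z$, and \eqref{eq:colip} gives $Q(E(f))_z\ge f_z-2\eps$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:growth}. There is $C=C(d,\alpha,\bl,\bc)$ such that
\[
m^\dt\big(U,\ \eps,\ C\eps^{-1/(2\alpha)}\ln^C(2/\eps)\big)\le C\eps^{-1/\alpha}\ln^C(2/\eps)\qquad\forall\,\eps\in(0,\tfrac12].
\]
In particular, $\beta^\dt_\kappa(U)\ge\alpha$ for every $\kappa>\frac1{2\alpha}$.
\end{theorem}

\begin{proof}
It suffices to consider small $\eps$. Let $V\subset[-1,1]^N$ consist of the restrictions of the elements of $U$ to the grid of Lemma~\ref{lem:grid}. Put $\Lambda=\ln^{\nu+2}(2/\eps)$. By \ref{F2}, the second condition in \eqref{eq:hyp} holds with
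\[
H\asymp(\Lambda/\eps)^{1/\alpha}\ln^{\nu+1}(2/\eps).
\]
The first condition holds for small $\eps$, because $\ln(4000NH/\eps)\lesssim\ln^{\nu+1}(2/\eps)$. Now sample $f$, apply the method of Proposition~\ref{prop:entropy}, and interpolate. Sampling and interpolation do not increase the condition number, and the total error is at most $7\eps$. Replacing $\eps$ by $\eps/7$ completes the proof.
\end{proof}

\section{Hardness below the threshold}\label{sec:hard}

No growth condition on $\bl$ or $\bc$ is needed in this section.

\begin{theorem}\label{thm:hard}
Let $\bl^*\ge3$, and let $\mu$ be as in \eqref{eq:mu}.
\begin{enumerate}[label=\alph*)]
\item If $0\le\kappa<\frac1{2\alpha}$ and $C_0\ge1$, then
\[
\liminf_{\eps\to0}\frac{\ln m^\MC(U,\eps,C_0\eps^{-\kappa})}{\ln(1/\eps)}\ \ge\ (1-2\alpha\kappa)\,\frac{\mu}\alpha\,d-4\kappa .
\]
Consequently, the right-hand side is a lower bound for $1/\beta^\MC_\kappa(U)$.
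\item For every $\kappa\ge0$, we have $\beta^\MC_\kappa(U)\le\max\{\alpha,2-\gamma^\flat\}$.
\end{enumerate}
\end{theorem}

The idea behind part~a) is as follows. In the family \eqref{eq:family}, moving $a$ by $u(x)$ changes the function by a constant amount at $x$, for a suitable $t$. An accurate and well-conditioned encoder must therefore vary in very many nearly orthogonal directions. It is also bounded, because of the clipping, so it must oscillate in each of these directions. But a single frequency can account for oscillation in only a few of them. The next proposition makes this precise.

For a finite-dimensional normed space $Y$ and $\Phi:\R^P\to Y$, write $\|\Phi\|=(\int\|\Phi(a)\|_Y^2\,da)^{1/2}$ and $T_v\Phi=\Phi(\cdot+v)$. Let $G$ be a standard Gaussian vector in $\R^P$.

\begin{proposition}\label{prop:ineq}
Let $N\ge3$, $\tau>0$ and $u_1,\dots,u_N\in\R^P$, and assume that
\begin{equation}\label{eq:heavy}
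\sum_{z:\ |\langle\xi,u_z\rangle|>\tau|\xi|}\langle\xi,u_z\rangle^2\le2|\xi|^2\qquad\forall\,\xi\in\R^P .
\end{equation}
Let $\dim Y=k$ and $A\ge1$. Suppose that $\Phi\in L^2(\R^P;Y)$ satisfies $\|\Phi\|\le1$ and $\EE\|T_{sG}\Phi-\Phi\|\le As$ for all $s>0$. Then, with an absolute constant $C$,
\[
\frac1N\sum_{z=1}^N\|T_{u_z}\Phi-\Phi\|\le C\,A\,(\ln N)^{3/2}\Big(\tau+\sqrt{k/N}\Big).
\]
\end{proposition}

\begin{proof}
\step{Step 1 (Decomposition into scales):}
Let $H_s\Phi=\EE\,T_{sG}\Phi$, so that $\|H_s\Phi-\Phi\|\le As$. Put $J=\lceil\log_2N\rceil$, $\Phi_0=H_1\Phi$, and $\Phi_j=H_{2^{-j}}\Phi-H_{2^{1-j}}\Phi$ for $1\le j\le J$. Then
\begin{equation}\label{eq:pieces}
\|\Phi_j\|\le3A\,2^{-j}\qquad\text{and}\qquad\Big\|\Phi-\sum_{j=0}^J\Phi_j\Big\|\le\frac AN .
\end{equation}
The function $\Phi_j$ arises from $\Phi$ by a Fourier multiplier with values in $[0,\exp(-4^{-j}|\xi|^2/2)]$. This multiplier is at most $N^{-1/2}$ where $|\xi|>R_j:=2^j\sqrt{\ln N}$.

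\step{Step 2 (Low frequencies in the direction $u_z$):}
Fix a real, even Schwartz function $\varphi$ on $\R$ such that $\widehat\varphi(y)=\int\varphi(r)e^{iry}\,dr$ takes values in $[0,1]$ and equals one on $[-1,1]$. Define
\[
\Phi_{j,z}=\int_\R\varphi(r)\,T_{ru_z/(\tau R_j)}\Phi_j\,dr .
\]
Applying $T_{u_z}$ replaces $\varphi$ by $\varphi(\cdot-\tau R_j)$ in this formula. Translations are isometries, so
\begin{equation}\label{eq:low}
\|T_{u_z}\Phi_{j,z}-\Phi_{j,z}\|\le\tau R_j\|\varphi'\|_{L^1}\|\Phi_j\|\le3\|\varphi'\|_{L^1}\,A\,\tau\sqrt{\ln N}.
\end{equation}

\step{Step 3 (High frequencies in the direction $u_z$):}
The function $\Theta_{j,z}=(T_{u_z}-I)(\Phi_j-\Phi_{j,z})$ arises from $\Phi_j$ by the multiplier
\[
M_z(\xi)=\big(e^{i\langle\xi,u_z\rangle}-1\big)\Big(1-\widehat\varphi\Big(\frac{\langle\xi,u_z\rangle}{\tau R_j}\Big)\Big).
\]
We have $|M_z(\xi)|\le\min\{2,|\langle\xi,u_z\rangle|\}$, and $M_z(\xi)=0$ unless $|\langle\xi,u_z\rangle|>\tau R_j$. Thus \eqref{eq:heavy} gives $\sum_z|M_z(\xi)|^2\le2R_j^2$ for $|\xi|\le R_j$. For all other $\xi$, the sum is at most $4N$.

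By John's theorem, $Y$ carries a Euclidean norm with $|y|\le\|y\|_Y\le\sqrt k\,|y|$. Plancherel's theorem for this norm, together with Step~1, yields
\[
\sum_{z=1}^N\|\Theta_{j,z}\|^2\le k\Big(2R_j^2\|\Phi_j\|^2+4N\cdot\frac1N\|\Phi\|^2\Big)\le22\,kA^2\ln N .
\]
Hence $\frac1N\sum_z\|\Theta_{j,z}\|\le A\sqrt{22k\ln N/N}$. Add \eqref{eq:low} and sum over the $J+1\lesssim\ln N$ scales. The remainder in \eqref{eq:pieces} contributes at most $2A/N$, and the claim follows.
\end{proof}

We now apply this inequality to the clipped linear families.

\begin{proposition}\label{prop:family}
There is $C=C(d)$ with the following property. If $B\ge3$, $D\ge1$ and $P\ge CD^2\ln^8(PB)$, then the parameters $(\zeta_j,\zeta_j')$ can be chosen such that the family \eqref{eq:family} satisfies
\[
m^\MC\big(\mathcal F,\tfrac18,D\big)\ge B^d/P^2 .
\]
\end{proposition}

\begin{proof}
Put $N=B^d$ and $\Lambda=\ln(PB)$, so that $\ln N\le d\Lambda$. Implied constants depend only on $d$. We take $C\ge200$ so large that Lemma~\ref{lem:features} applies. It provides parameters for which the vectors $u_z=u(z/B)$, $z\in\{1,\dots,B\}^d$, satisfy $|u_z|^2\ge\frac12$ and \eqref{eq:heavy} with $\tau\lesssim\Lambda^2/\sqrt P$. It also shows that the seminorm $\|v\|_*=\sup_x|\langle v,u(x)\rangle|$ satisfies $\EE\|G\|_*\lesssim\sqrt\Lambda$.

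Consider a Monte Carlo $(m,D)$-method for $\mathcal F$ with error at most $\frac18$. In Steps~1 and~2, the outcome $\omega$ is fixed.

\step{Step 1 (A bounded map on the cube):}
Let $Y$ be the $\ell^\infty$-sum of $|\mathcal T|\le9P$ copies of the parameter space, and put
\[
F(a)=\big(E_\omega(f_{a,t})-E_\omega(f_{0,0})\big)_{t\in\mathcal T}\qquad\text{for }a\in\mathcal C .
\]
Since $E_\omega$ and $\clip$ are $1$-Lipschitz and $0\le f_{a,t}\le1$, we have
\begin{equation}\label{eq:Fupper}
\|F(a)\|_Y\le1\qquad\text{and}\qquad\|F(a)-F(a')\|_Y\le\|a-a'\|_* .
\end{equation}
Suppose that $a,a+u_z\in\mathcal C$. Let $t=\frac12\lfloor2\langle a,u_z\rangle\rfloor\in\mathcal T$, so that $\langle a,u_z\rangle-t\in[0,\frac12)$. Since $|u_z|^2\ge\frac12$, the functions $f_{a+u_z,t}$ and $f_{a,t}$ differ by at least $\frac12$ at the point $z/B$. As $Q_\omega$ is $D$-Lipschitz,
\begin{equation}\label{eq:Flower}
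D\,\|F(a+u_z)-F(a)\|_Y\ \ge\ \Delta_{\omega,z}(a):=\tfrac12-e_\omega(f_{a,t})-e_\omega(f_{a+u_z,t}).
\end{equation}

\step{Step 2 (Localization):}
Let $w(a)=\prod_{j=1}^PP^{-1/4}\cos\big(\pi a_j/(2\sqrt P)\big)$ on $\mathcal C$. Extend $w$ and $F$ by zero. Then $w$ is Lipschitz and $\|w\|_{L^2}=1$. Its partial derivatives are orthogonal in $L^2$, each with norm $\pi/(2\sqrt P)$. Therefore
\begin{equation}\label{eq:window}
\|T_vw-w\|_{L^2}\le2|v|/\sqrt P .
\end{equation}
Put $\Phi=wF$ and $w_v=\min\{w,T_vw\}$. The function $w_v$ vanishes at $a$ unless both $a$ and $a+v$ lie in $\mathcal C$. Since $\|F\|_Y\le1$, we have pointwise
\begin{equation}\label{eq:product}
\big\|(T_v\Phi-\Phi)-w_v\,(T_vF-F)\big\|_Y\le|T_vw-w| .
\end{equation}
By \eqref{eq:Fupper} and \eqref{eq:window}, it follows that $\|T_v\Phi-\Phi\|\le\|v\|_*+2|v|/\sqrt P$. Hence $\Phi$ satisfies the hypotheses of Proposition~\ref{prop:ineq} with $A=\EE\|G\|_*+2\lesssim\sqrt\Lambda$ and $k\le9Pm$.

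In the other direction, we have $|u_z|\le2$ and $\|w_{u_z}\|_{L^2}\le1$. So \eqref{eq:product}, the Cauchy--Schwarz inequality and \eqref{eq:Flower} give
\[
\|T_{u_z}\Phi-\Phi\|+\frac4{\sqrt P}\ \ge\ \|w_{u_z}(T_{u_z}F-F)\|\ \ge\ \frac1D\int w_{u_z}^2\,\Delta_{\omega,z}\,da .
\]
Proposition~\ref{prop:ineq} now yields a constant $C_2=C_2(d)$ with
\begin{equation}\label{eq:pathwise}
\frac1{DN}\sum_z\int w_{u_z}^2\,\Delta_{\omega,z}\,da\ \le\ C_2\Big(\frac{\Lambda^4}{\sqrt P}+\Lambda^2\sqrt{\frac{Pm}N}\Big).
\end{equation}

\step{Step 3 (Averaging):}
The error $e_\omega(f)$ is measurable in $\omega$ and continuous in $f$, hence jointly measurable. We may thus take expectations in \eqref{eq:pathwise}. We have $\EE_\omega\Delta_{\omega,z}(a)\ge\frac14$. By \eqref{eq:window} and $P\ge200$, we also have $\int w_{u_z}^2\ge(1-4/\sqrt P)^2\ge\frac12$. The right-hand side of \eqref{eq:pathwise} is therefore at least $1/(8D)$.

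Take $C\ge(16C_2)^2$. Then $C_2\Lambda^4/\sqrt P\le1/(16D)$, and so
\[
\sqrt{Pm/N}\ \ge\ \frac1{16C_2D\Lambda^2}\ \ge\ \frac1{\sqrt P}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\step{Ad a)}
Fix $\sigma\in(2\alpha\kappa,1)$ and $0<\mu_0<\mu$. For small $\eps$, put $n=\lfloor(8\eps)^{-1/\alpha}\rfloor$, so that $\eps\le n^{-\alpha}/8$. Choose $P$ and $B$ as in Lemma~\ref{lem:rich}. Since $D=C_0\eps^{-\kappa}\asymp n^{\alpha\kappa}$ and $\sigma>2\alpha\kappa$, Proposition~\ref{prop:family} applies once $\eps$ is small enough. The inclusion $n^{-\alpha}\mathcal F\subset U$ and scaling give
\[
m^\MC(U,\eps,D)\ \ge\ m^\MC\big(\mathcal F,\tfrac18,D\big)\ \ge\ B^d/P^2\ \gtrsim\ \eps^{-((1-\sigma)\mu_0d-2\sigma)/\alpha}.
\]
Now let $\sigma\downarrow2\alpha\kappa$ and $\mu_0\uparrow\mu$.

\step{Ad b)}
This is the usual volume argument. Fix $\alpha'$ and $c_0$ as in \ref{F3}. For small $\eps$, put $k=\lfloor(c_0/(4\eps))^{1/\alpha'}\rfloor$ and $h=c_0k^{-\alpha'}\ge4\eps$. Consider a Monte Carlo $(m,D)$-method with error at most $\eps$.

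For some $\omega$, the mean error over the $4^k$ functions from \ref{F3} is at most $\eps$. At least half of these functions then have error at most $2\eps\le h/2$. Their codes have mutual distances in $[h/D,2h]$, and comparing volumes gives $4^k/2\le(1+4D)^m$. If $D$ is polynomial in $1/\eps$, this forces $m\gtrsim\eps^{-1/\alpha'}/\ln(1/\eps)$. Hence $\beta^\MC_\kappa(U)\le\alpha'$.
\end{proof}

\appendix
\section{Postponed probabilistic lemmas}\label{sec:app}

\subsection{The choice of the tolerances in Section~\ref{sec:upper}}

\begin{lemma}\label{lem:thresholds}
Let $0<\eta\le1/(8\ln(4N'))$, and let $\mathcal R\subset\ell^\infty_{N'}$ be finite and nonempty. There is $t\in[\frac18,\frac14]^{N'}$ such that every $r$ within distance $2\eta$ of $\mathcal R$ satisfies
\[
\|\varrho(r-t)\|_0\le1000\big(\eta^{-1}\|\varrho(r-t)\|_1+\ln(2|\mathcal R|)\big).
\]
\end{lemma}

\begin{proof}
Let $t_i=\frac14-\eta X_i$, where the $X_i$ are independent standard exponential variables. The probability that some $t_i$ is below $\frac18$ is at most $N'e^{-1/(8\eta)}\le\frac14$. For $v\in\mathcal R$, put
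\[
n^+(v)=|\{i:t_i<v_i+2\eta\}|\qquad\text{and}\qquad n^-(v)=|\{i:t_i<v_i-3\eta\}| .
\]
Let $a_i\ge b_i$ be the probabilities that $i$ is counted in $n^+(v)$ and in $n^-(v)$, respectively. Since $\PP(t_i<y)=\min\{1,e^{(y-1/4)/\eta}\}$, we have $a_i\le e^5b_i$. For $\vartheta=10^{-3}$ one has $e^5(e^\vartheta-1)\le1-e^{\vartheta-1}$, and therefore
\[
\EE\,e^{\vartheta n^+(v)-n^-(v)}=\prod_i\big(1+(a_i-b_i)(e^\vartheta-1)-b_i(1-e^{\vartheta-1})\big)\le1 .
\]
By Markov's inequality and a union bound, with probability at least $\frac12$,
\[
n^+(v)\le1000\big(n^-(v)+\ln(2|\mathcal R|)\big)\qquad\forall\,v\in\mathcal R .
\]
Fix $t\in[\frac18,\frac14]^{N'}$ with this property, and let $\|r-v\|_\infty\le2\eta$. Then $\|\varrho(r-t)\|_0\le n^+(v)$. Each index counted in $n^-(v)$ satisfies $r_i-t_i>\eta$, so $n^-(v)\le\eta^{-1}\|\varrho(r-t)\|_1$.
\end{proof}

\subsection{The choice of the features in Section~\ref{sec:hard}}

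We use the restricted isometry theorem for bounded orthonormal systems \cite[Theorem~12.31]{FR}, which goes back to \cite{RV}, in the following form. There is an absolute constant $C_1$ with this property. Let $\psi_1,\dots,\psi_N$, $N\ge3$, be orthonormal with respect to a probability measure and bounded by $\sqrt3$. Let $y_1,\dots,y_P$ be independent samples from that measure, where $P\ge C_1s\ln^4N$. Then, with positive probability, the vectors $u_z=P^{-1/2}(\psi_z(y_j))_{j\le P}$ satisfy
\begin{equation}\label{eq:rip}
\tfrac12|v|^2\le\Big|\sum_zv_zu_z\Big|^2\le\tfrac32|v|^2\qquad\text{whenever }\|v\|_0\le s .
\end{equation}

\begin{lemma}\label{lem:features}
Let $B\ge3$, $N=B^d$ and $P\ge C_1\ln^4N$. The parameters in \eqref{eq:u} can be chosen such that the vectors $u_z=u(z/B)$, $z\in\{1,\dots,B\}^d$, satisfy $|u_z|^2\ge\frac12$ and \eqref{eq:heavy} with $\tau=2(C_1\ln^4N/P)^{1/2}$. Moreover, for every choice of the parameters,
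\[
\EE\sup_{x\in[0,1]^d}|\langle G,u(x)\rangle|\le C(d)\sqrt{\ln(PB)} .
\]
\end{lemma}

\begin{proof}
Let $(\zeta,\zeta')$ be uniform on $[0,2]^{d+1}$, and put $\psi_z(\zeta,\zeta')=\sqrt3\,(2S(\langle\zeta,z\rangle+\zeta')-1)$. For distinct $z,\tilde z\in\Z^d$, the variable $\langle\zeta,z-\tilde z\rangle$ is uniform modulo $2$. As $\zeta'$ is uniform and independent of $\zeta$, the phases $\langle\zeta,z\rangle+\zeta'$ and $\langle\zeta,\tilde z\rangle+\zeta'$ are independent and uniform modulo $2$. The $\psi_z$ are thus pairwise independent and uniform on $[-\sqrt3,\sqrt3]$, hence orthonormal.

So we can arrange \eqref{eq:rip} with $s=\lfloor P/(C_1\ln^4N)\rfloor\ge1$. This gives $|u_z|^2\ge\frac12$. By transposition, it also gives
\[
\sum_{z\in I}\langle\xi,u_z\rangle^2\le\tfrac32|\xi|^2\qquad\text{whenever }|I|\le s .
\]
Since $s\tau^2\ge2$, fewer than $s$ indices can satisfy $|\langle\xi,u_z\rangle|>\tau|\xi|$. Taking these indices as $I$ proves \eqref{eq:heavy}.

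For the last claim, note that $|u(x)-u(y)|\le7dB\|x-y\|_\infty$. Hence there is a set of $M=(7dBP)^d$ points $y$ such that each $u(x)$ is within $1/P$ of one of the $u(y)$. The variables $\langle G,u(y)\rangle$ are centered Gaussians with variance at most $3$. The expected supremum is therefore at most $\sqrt{6\ln(2M)}+\EE|G|/P\le\sqrt{6\ln(2M)}+1$.
\end{proof}

\begin{thebibliography}{99}\footnotesize
\bibitem{AG} A.~Abdeljawad and P.~Grohs. Sampling complexity of deep approximation spaces. arXiv:2312.13379.
\bibitem{BGV} J.~Berner, P.~Grohs, and F.~Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. ICLR, 2023.
\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.} 22, 2022. arXiv:2009.09907.
\bibitem{DHP} R.~DeVore, B.~Hanin, and G.~Petrova. Neural network approximation. \emph{Acta Numer.} 30, 2021.
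\bibitem{DPS} M.~Dud\'ik, S.~Phillips, and R.~Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{J. Mach. Learn. Res.} 8, 2007.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GKNV} R.~Gribonval, G.~Kutyniok, M.~Nielsen, and F.~Voigtlaender. Approximation spaces of deep neural networks. \emph{Constr. Approx.} 55, 2022.
\bibitem{GLT} P.~Grohs, S.~Lanthaler, and M.~Trautner. Theory-to-practice gap for neural networks and neural operators. arXiv:2503.18219.
\bibitem{GV} P.~Grohs and F.~Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. arXiv:2104.02746. Statement numbers refer to the version of April 2021.
\bibitem{HR} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
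\bibitem{JL} W.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{KN} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.} 334, 2006.
\bibitem{LMN} J.~Lee, M.~Mendel, and A.~Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. \emph{European J. Combin.} 26, 2005.
\bibitem{Mat} J.~Matou\v sek. On the distortion required for embedding finite metric spaces into normed spaces. \emph{Israel J. Math.} 93, 1996.
\bibitem{MN} M.~Mendel and A.~Naor. Metric cotype. \emph{Ann. of Math.} 168, 2008.
\bibitem{MPX} G.~Miller, R.~Peng, and S.~Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
\bibitem{Nao} A.~Naor. A spectral gap precludes low-dimensional embeddings. arXiv:1611.08861.
\bibitem{NR1} A.~Naor and K.~Ren. Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. arXiv:2502.10543.
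\bibitem{NR2} A.~Naor and K.~Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079.
\bibitem{PRV} P.~Petersen, M.~Raslan, and F.~Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. COLT, 2016.
\end{thebibliography}

\end{document}
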